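\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\algrenewcommand\algorithmicensure{\textbf{Initialize:}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bc}{\bm{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Read}{Read}

\begin{document}
\title{Distributed Learning With a Near-Optimal Number of Transmitted Gradient Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsified gradient methods save communication by transmitting only some entries of each gradient. We determine, up to logarithmic factors, how many entries are needed when the server chooses them. Let the objective be $\mu$-strongly convex with coordinate-wise smoothness constants $L^1\ge\dots\ge L^d$. We develop \textbf{C}oordinate \textbf{D}escent with \textbf{S}parsified \textbf{C}uts (\textbf{CD-SC}), which reduces the error by a constant factor after each worker has transmitted $\widetilde O(\sum_{i}\min\{i,\sqrt{L^i/\mu}\})$ entries. It uses no function values, no projections of the gradient, and no matrix bound on the Hessian. On a single machine the same bound therefore counts partial derivatives. A reduction to a recent lower bound shows that this count is optimal up to logarithmic factors for every choice of the constants. It improves on accelerated coordinate descent, on cutting-plane methods and on their nested combination, in some cases on all three by a factor $d^{2/3}$. The main new ingredients are a descent step on a block of random size, which controls the entries that were not transmitted, and a rule that adapts each coordinate's transmission rate to its past values.
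\end{abstract}

\section{Introduction}

When a model is trained on data held by many devices, sending gradients can cost more than computing them. We consider the problem
\begin{align}\label{prob}
\min_{\bth\in\mathbb{R}^d} f(\bth),\qquad f(\bth):=\sum_{m=1}^M f_m(\bth),
\end{align}
where only worker $m$ knows $f_m$ and a server coordinates the computation. Gradient descent (GD) makes every worker upload $d$ entries per iteration. Sparsification tries to omit most of them.

Chen, Blum, Tak\'a\v{c} and Sadler \cite{chen2022} proposed GD-SEC, in which workers transmit selected entries of their gradient differences. They assume that the $i$-th partial derivative of $f$ is $L^i$-Lipschitz in the $i$-th variable, and prove that the order of the convergence rate of GD is preserved. The savings themselves are shown by experiment. In those experiments, coordinates with smaller smoothness constants are transmitted less often. The authors also suggest that the number of transmitted entries should be adapted during the run.

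This raises a basic question: given $L^1,\dots,L^d$, how many entries have to be transmitted? Accelerated coordinate descent needs about $\sum_i\sqrt{L^i/\mu}$ for a $\mu$-strongly convex objective. We show that this is not optimal. If the constants are sorted in decreasing order and the server chooses the entries, the answer up to logarithmic factors is
\begin{align}\label{law}
\cC:=\sum_{i=1}^d\min\Big\{i,\sqrt{L^i/\mu}\Big\}.
\end{align}
However large its smoothness constant is, a coordinate contributes no more than its rank. For example, $\sqrt d$ very badly conditioned coordinates among $d$ well-conditioned ones cost only as much as a polylogarithmic number of GD iterations.

\subsection{Related Work}

Error correction \cite{stich2018}, censoring \cite{chen2018} and compression of gradient differences \cite{diana,ef21} are standard ways to reduce the uplink load. Independent compression at different workers gives savings that grow with $M$ \cite{he2023}. The savings studied here come from the coordinates and hold for every $M$. Finer guarantees are known when a single matrix dominates all Hessians \cite{safaryan2021}. For quadratics with eigenvalues $\lambda_i$, CORE \cite{core} transmits $\widetilde O(\sum_i\sqrt{\lambda_i/\mu})$ dense random projections. Coordinate-wise smoothness is a much weaker condition, as Section \ref{examples} shows.

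Accelerated coordinate descent was introduced in \cite{nesterov2012}. Non-uniform sampling gives $\widetilde O(\sum_i\sqrt{L^i/\mu})$ partial derivatives \cite{allenzhu2016,nesterov2017}. Cutting-plane methods \cite{levin,vaidya} need $\widetilde O(d)$ gradients, hence $\widetilde O(d^2)$ entries.

The closest earlier methods combine these two families. They run a cutting-plane method on a small block of variables and solve for the other variables at each step \cite{gladina,gladinb}, so the two costs multiply. Accurate inner solves were recently avoided for saddle-point problems with a small block \cite{fomin}. For quadratics, $\widetilde O(\min_j\{j+\sqrt{\lambda_j/\mu}\})$ full gradients suffice \cite{liu2023}. Cuts whose depth comes from smoothness also appear in \cite{alldim}. To our knowledge, no earlier method attains (\ref{law}) with partial derivatives. On the lower-bound side, Dorn et al.\ \cite{dorn} proved that $L$-smooth, $\mu$-strongly convex quadratics require $\Omega(d\min\{d,\sqrt{L/\mu}\})$ function values. Our lower bound is a short reduction to theirs.

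We borrow several ideas. A large gradient yields descent while a small one helps to locate the minimizer; this is the principle of linear coupling and geometric descent \cite{coupling,geometric}. Central points of a posterior and Gaussian margin arguments come from learning theory \cite{gilad,langford}. Importance sampling of entries is used in \cite{clarkson,wangni}. Lemma \ref{block} is in the spirit of the sampling lemma of \cite{gartner}. The state variables follow \cite{chen2022,diana}.

\subsection{Our Contributions, Notation and Paper Organization}

Our main result is that $\widetilde O(\cC)$ gradient entries per worker suffice for every strongly convex, coordinate-wise smooth objective. The analysis includes rounding, so it also bounds the number of bits. We extend the result to convex objectives, and we show that $\Omega(\cC/\log(2d))$ entries are necessary. Together these bounds determine the randomized partial-derivative complexity of the strongly convex class up to logarithmic factors.

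Vectors are bold, $v_i$ is the $i$-th entry of $\bv$, $\bm e_i$ is the $i$-th basis vector, and $\|\cdot\|$ is the Euclidean norm. We write $x_+=\max\{x,0\}$, $x_-=\max\{-x,0\}$ and $f^*=\min f$. The notation $\widetilde O$ hides polylogarithmic factors.

Section \ref{algorithm} describes CD-SC. Section \ref{analysis} states its guarantees, which are proved in the appendices. Section \ref{examples} compares the bounds on examples, and Section \ref{conclusion} concludes.

\section{Algorithm Development}\label{algorithm}

\subsection{Communication Model and Saving Strategies}

In each \emph{round} the server broadcasts a point and a list of coordinates. Every worker returns those entries of its local gradient, and the server adds them up. One entry per worker thus gives one partial derivative of $f$. As in \cite{chen2022}, only the uplink is charged.

The server knows $\mu$ and the constants $L^1\ge\dots\ge L^d\ge\mu$. Define
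\begin{align}
a_i:=\sqrt{L^i/\mu},\qquad k:=\max\{i:a_i\ge i\},\qquad S:=\sum_{i>k}a_i,\qquad \kappa:=\sum_{i=1}^d a_i^2 .
\end{align}
We call coordinates $1,\dots,k$ the \emph{head} and the others the \emph{tail}. Then $\cC=k(k+1)/2+S$, and $a_i\le 2k$ in the tail. We measure the tail of a vector by
\begin{align}
\phi(\bg):=\sum_{i>k}g_i^2/a_i .
\end{align}
To reduce the error by a constant factor, CD-SC uses $\widetilde O(k)$ iterations with $\widetilde O(k+S/k)$ entries each on average. An iteration can afford the whole head but only a sample of the tail. Four strategies make this enough.

$\bullet$ \textbf{Descent on a block of random size.} The server minimizes a regularized objective over a few sampled tail coordinates. The number of samples is geometric. This lets us charge $\phi$ at the resulting point, including the entries that nobody sent, to the expected descent.

$\bullet$ \textbf{Sparsified cuts.} The server keeps a weighted Gaussian measure on possible minimizers. When moving toward its center fails, a sparsified gradient is used to lower the weight of a half-space. We call this a \emph{cut}. Because $\phi$ is small on average, only $\widetilde O(k)$ cuts are needed, rather than $\widetilde O(d)$.

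$\bullet$ \textbf{Adaptive transmission rates.} Sampling noise is harmful in coordinates where the unknown minimizer is large. The server cannot identify these coordinates. Instead, it accumulates the squared values that each coordinate has contributed to the cuts. Once this sum passes a threshold, the coordinate is included in every sample. This happens to only $\widetilde O(k)$ coordinates on average.

$\bullet$ \textbf{State variables.} Each worker sends the difference from the value it last reported. This keeps the messages short as the error decreases.

\subsection{Implementation of CD-SC}

The inputs are a point $\bth^0$, a bound $\Delta_0\ge f(\bth^0)-f^*$, a target error $\epsilon<\Delta_0$ and a failure probability $\delta\in(0,1)$. There are $P:=\lceil\log_{4/3}(\Delta_0/\epsilon)\rceil$ phases. A phase starts from a point $\bth^\circ$ with error bound $\Delta$ and ends at a point with error bound $3\Delta/4$. It works with
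\begin{align}
F(\bu):=\big(f(\bth^\circ+\sqrt{\Delta/\mu}\,\bu)-f^*\big)/\Delta .
\end{align}
Only partial derivatives of $F$ are used, and these are the partial derivatives of $f$ divided by $\sqrt{\mu\Delta}$. For a sufficiently large absolute integer $A$, set
\begin{gather}
\ell:=\lceil\log_2(A\kappa P/\delta)\rceil,\qquad N:=Ak,\qquad T:=A^4\ell N,\qquad K:=A^{10}\ell^4,\notag\\
H:=T/A^2,\qquad \eta:=2^{-A\ell},\qquad \cG:=\{0\}\cup\{2^{-j}:0\le j\le\ell\}.
\end{gather}

\emph{Messages.} Worker $m$ and the server both store a state vector $\bm h_m$, initially zero. The worker rounds a requested entry to the nearest multiple of $\eta\sqrt{\mu\Delta}/M$. It sends the number of grid steps between this value and the stored one, and both sides store the new value. At the start of a phase, $\bm h_m$ is rounded to the new grid and all $d$ entries at $\bth^\circ$ are requested. Every point $\by$ thus has a fixed \emph{reported gradient} $\bg$ with $\|\bg-\nabla F(\by)\|_\infty\le\eta$. The server pays only for the entries of $\bg$ that it requests.

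\emph{Sparse reads.} The server keeps a set $\cA$ of coordinates that contains the head. For a vector $\bv$, define the rates
\begin{align}
\pi_i(\bv):=\begin{cases}1,& i\in\cA,\\ \min\{1,\ a_i/N+Ka_iv_i^2\},& i\notin\cA.\end{cases}
\end{align}
The $i$-th entry of $\Read(\bg,\bv)$ is $g_i/\pi_i(\bv)$ with probability $\pi_i(\bv)$, and zero otherwise. These choices are independent across entries and calls.

\emph{Block steps.} Given a point $\bu$, a direction $\bw$, a step $\tau\in[0,1]$ and tail indices $i_1,\dots,i_n$, possibly repeated, define for $\bal\in\mathbb{R}^n$
\begin{align}\label{Q}
\by_\tau(\bal):=\bu+\frac{\tau}{N}\bw+\sum_{j=1}^n\frac{\alpha_j}{a_{i_j}}\bm e_{i_j},\qquad
Q_\tau(\bal):=F(\by_\tau(\bal))+\frac12\|\bal\|^2 .
\end{align}
The server starts from $\bal=\bm0$ and makes $4A\ell n$ updates. Each update picks $j$ uniformly, requests entry $i_j$ of the reported gradient $\bg$ at $\by_\tau(\bal)$, and sets $\alpha_j\leftarrow(\alpha_j-g_{i_j}/a_{i_j})/2$. We denote the final point by $\by(\tau)$ and its reported gradient by $\bg(\tau)$.

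\emph{Central points.} Let $\gamma$ be the Gaussian measure $\mathcal N(\bm0,s^2I)$ with $s^2:=A/T$. Given a log-concave weight $\rho$, a point is \emph{central} if every closed half-space containing it carries at least a quarter of the mass of $\rho\,d\gamma$. The centroid is central, since each such half-space carries at least a $1/e$ fraction of any log-concave measure \cite{lovasz}. Finding a central point needs no communication.

\begin{algorithm}[h]
\caption{One run of CD-SC}\label{run}
\begin{algorithmic}[1]
\Ensure $\bu=\bm0$, $\rho\equiv1$, $\cA=\{1,\dots,k\}$, and $V_i=0$ for $i>k$.
\For{$t=1,\dots,T$}
\State Choose a central point $\bz$ for $\rho$ and set $\bw=\bz-\bu$.
\State Draw $n\in\{0,1,\dots\}$ with $\Pr(n\ge j)=(S/(S+N))^j$ for $j\ge1$.
\State Draw tail indices $i_1,\dots,i_n$ independently, each equal to $i$ with probability $a_i/S$.
\State For each $\tau\in\cG$, compute $\by(\tau)$ and $\widehat W(\tau)=\ip{\Read(\bg(\tau),\bw)}{\bw}$.\label{slopes}
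\State Set $\hat\tau=\max\{\tau\in\cG:\tau=0\text{ or }\widehat W(\tau)\le-1/8\}$ and $\lambda=1+\widehat W(1)_+$.
\State Set $\bg'=\Read(\bg(1),\bm0)$ and $\nu=\sum_{i>k}\pi_i(\bm0)(g_i')^2/a_i$.\label{test}
\If{$\hat\tau<1$ and $\nu\le A\ell\lambda$}
\State Set $\bc=\Read(\bg(1),\bz)/\lambda$.\label{cutread}
\State Cut: multiply $\rho(\bv)$ by $e^{-\psi(\bv)}$, where $\psi(\bv)=(1+8\ip{\bc}{\bv-\bz})_+$.
\State For each $i\notin\cA$, add $c_i^2$ to $V_i$, and add $i$ to $\cA$ if $V_i\ge H$.
\EndIf
\State Set $\bu=\by(\hat\tau)$. If $\|\bu\|>3$, stop and return $\bm0$.
\EndFor
\State Return $\bu$.
\end{algorithmic}
\end{algorithm}

A phase consists of $\ell$ independent runs of Algorithm \ref{run}. A run is stopped, and returns $\bm0$, if it is about to exceed ten times either cost bound of Lemma \ref{onerun} below. The outputs are then merged one at a time. To merge two points, the server makes $A\ell$ bisection steps on the segment between them, using the sign of the slope computed from all $d$ reported entries. The last merged point ends the phase.

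\section{Convergence Analysis}\label{analysis}

\begin{assumption}\label{smooth}
The function $f$ is differentiable, and $|\partial_if(\bth+t\bm e_i)-\partial_if(\bth)|\le L^i|t|$ for all $\bth$, $t$ and $i$.
\end{assumption}
\begin{assumption}\label{strong}
The function $f$ is $\mu$-strongly convex for some $\mu>0$.
\end{assumption}
\begin{assumption}\label{convex}
The function $f$ is convex and has a minimizer within a known distance $R$ of $\bth^0$.
\end{assumption}

The local functions need not be convex or similar to each other. The core of the analysis is the following lemma, proved in Appendix \ref{proofrun}.

\begin{lemma}\label{onerun}
Under Assumptions \ref{smooth} and \ref{strong}, suppose $F(\bm0)\le1$. Then Algorithm \ref{run} returns a point with $F(\bu)\le1/2$ with probability at least $9/10$. In expectation it requests $O(\ell^6k^2+\ell^3S)$ entries and uses $O(\ell^3(k+S))$ rounds.
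\end{lemma}

\begin{theorem}[\textbf{strongly convex}]\label{main}
Under Assumptions \ref{smooth} and \ref{strong}, each worker in CD-SC transmits at most
\begin{align}
O\Big(\ell^7P\sum_{i=1}^d\min\big\{i,\sqrt{L^i/\mu}\big\}\Big)
\end{align}
entries, in $O(\ell^4P(k+S))$ rounds. With probability at least $1-\delta$, the output satisfies $f(\bth)-f^*\le\epsilon$. If every $\nabla f_m$ is $\bar L$-Lipschitz, then with the same probability it also holds that each entry after the first $d$ takes $O(\ell+\log(M\bar L/\mu))$ bits.
\end{theorem}

The proof is in Appendix \ref{proofmain}. Once $k$ is fixed, the constants $L^1,\dots,L^k$ enter only through logarithms. Moreover $k+S\le\sum_ia_i\le\kappa$. Up to logarithms, CD-SC therefore needs no more rounds than accelerated coordinate descent, or than the bound $O(\kappa P)$ that the same assumptions give for GD.

\begin{theorem}[\textbf{convex}]\label{convexthm}
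Under Assumptions \ref{smooth} and \ref{convex}, an error of at most $\epsilon$ can be reached with probability at least $1-\delta$ using
$\widetilde O\big(\sum_{i=1}^d\min\{i,\ 1+R\sqrt{L^i/\epsilon}\}\big)$ entries per worker.
\end{theorem}

\begin{theorem}[\textbf{lower bound}]\label{lower}
Fix $L^1\ge\dots\ge L^d\ge\mu>0$, $\Delta_0>0$ and $0<\epsilon\le\mu\Delta_0/(16L^1)$. Consider a randomized algorithm that makes at most $q$ adaptive queries, each for an exact partial derivative, directional derivative or value of $f$. Suppose it reaches error $\epsilon$ with probability at least $2/3$ for every $f$ that satisfies Assumptions \ref{smooth} and \ref{strong} and $f(\bm0)-f^*\le\Delta_0$. Then
\begin{align}
q\ge\frac{\cC}{8192\,(1+\ln d)} .
\end{align}
\end{theorem}

These two theorems are proved in Appendices \ref{proofconvex} and \ref{prooflower}. With $f_m=f/M$, Theorem \ref{lower} applies to our communication model. It shows that, in the worst case, replacing entries by arbitrary server-chosen projections saves at most logarithmic factors. It does not cover protocols such as GD-SEC, in which a worker inspects its whole gradient before choosing what to send.

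\section{Examples}\label{examples}

The comparisons in this section are calculations from the bounds, with logarithmic factors omitted. We report no experiments.

\subsection{Comparison With Earlier Bounds}

Cutting planes on the first $j$ coordinates, with accelerated coordinate descent (ACD) as the inner solver, cost $j^2+(j+1)\sum_{i>j}a_i$ entries. The column ``Nested'' minimizes this over $0\le j\le d$.

\begin{center}
\begin{tabular}{l|cccc}
$a_i=\sqrt{L^i/\mu}$ & ACD & Cutting planes & Nested & CD-SC\\ \hline
$a$ for all $i$, with $a\le d$ & $da$ & $d^2$ & $da$ & $da$\\
$d^2$ for $i\le\sqrt d$, and $2$ otherwise & $d^{5/2}$ & $d^2$ & $d^{3/2}$ & $d$\\
$(d/i)^2$ & $d^2$ & $d^2$ & $d^2$ & $d^{4/3}$
\end{tabular}
\end{center}

There is no gain for equal constants. In the last row, $k=\lfloor d^{2/3}\rfloor$ and $S=\Theta(d^{4/3})$, so CD-SC gains a factor $d^{2/3}$ over all three alternatives.

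\subsection{Coordinate-wise Smoothness and Smoothness Matrices}

Let $\bm\sigma_1,\dots,\bm\sigma_d$ be the rows of a Hadamard matrix with $d\ge2$, and let $f(\bth)=\frac12\|\bth\|^2+\ln\sum_j\cosh\ip{\bm\sigma_j}{\bth}$. Our assumptions hold with $\mu=1$ and $L^i=2$. Suppose a matrix $B$ dominates every Hessian of $f$. Letting $\bth$ tend to infinity along $\bm\sigma_j\mp\bm\sigma_l$, with $j\ne l$, gives $B\succeq\bv\bv^\top/4$ for $\bv=\bm\sigma_j\pm\bm\sigma_l$. Hence $\bv^\top B^{-1}\bv\le4$, and averaging gives $\operatorname{tr}B^{-1}\le2$. At least half the eigenvalues of $B$ are therefore $d/4$ or more. Small coordinate-wise constants do not provide a good smoothness matrix in any basis.

\section{Conclusions}\label{conclusion}

Up to logarithmic factors, $\sum_i\min\{i,\sqrt{L^i/\mu}\}$ server-chosen gradient entries are necessary and sufficient for strongly convex minimization under coordinate-wise smoothness. CD-SC establishes this complexity but is not yet a practical method. Its constants and logarithmic factors are large, it needs the $L^i$, and its server computes central points of log-concave measures. Two questions remain: whether a thresholding rule as simple as that of GD-SEC attains the bound, and whether adaptive transmission rates are necessary.

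\appendices

\section{Auxiliary Lemmas}

Here and in Appendix \ref{proofrun} we assume the hypotheses of Lemma \ref{onerun}. The letter $C$ denotes absolute constants that do not depend on $A$. We write $\E_t$ for expectation given the history before iteration $t$, and we drop the index $t$ from other quantities.

The function $F$ is $1$-strongly convex and coordinate-wise $a_i^2$-smooth. Its minimum is $0$, attained at a point $\bu^*$ with $\|\bu^*\|^2\le2$. By convexity $\nabla F$ is $\kappa$-Lipschitz \cite{nesterov2012}. Hence $F(\bv)\le\kappa\|\bv-\bu^*\|^2/2$ and
\begin{align}\label{cocoercive}
\|\nabla F(\by)-\nabla F(\by')\|^2\le2\kappa\big(F(\by)-F(\by')-\ip{\nabla F(\by')}{\by-\by'}\big).
\end{align}
In the tail $a_i\le N$, so $\pi_i(\bv)\ge a_i/N$. Also $\pi_i(\bv)\ge Ka_iv_i^2$ whenever $\pi_i(\bv)<1$. Thus $\hat\bg=\Read(\bg,\bv)$ satisfies
\begin{align}\label{read}
\E\hat\bg=\bg,\qquad \operatorname{Var}\ip{\hat\bg}{\bv}\le\frac{\phi(\bg)}{K},\qquad \E\sum_{i>k}\hat g_i^2\le N\phi(\bg).
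\end{align}

\begin{lemma}\label{mass}
Each cut multiplies $Z:=\int\rho\,d\gamma$ by a factor between $1/(4e)$ and $e^{-1/6}$. Every central point used in a run satisfies $\|\bz\|^2\le5A$.
\end{lemma}
\begin{proof}
We have $\psi\ge0$ everywhere, $\psi\ge1$ on one closed half-space through $\bz$, and $\psi\le1$ on the opposite one. Each carries at least a quarter of the mass. So the factor lies between $1/(4e)$ and $1-(1-1/e)/4\le e^{-1/6}$. The half-space $\{\bv:\ip{\bz}{\bv-\bz}\ge0\}$ has $\gamma$-measure at most $\exp(-\|\bz\|^2/(2s^2))$. Since $\rho\le1$, this measure is at least $Z/4\ge(4e)^{-T}$. Hence $\|\bz\|^2\le2A\ln(4e)\le5A$.
\end{proof}

Let $\bar\bal(\tau)$ be the exact minimizer of $Q_\tau$. Set $\bar\by(\tau):=\by_\tau(\bar\bal(\tau))$ and $\bar\bg(\tau):=\nabla F(\bar\by(\tau))$, and define
\begin{align}
x(\tau):=N\big(\min Q_\tau-F(\bu)\big),\qquad W(\tau):=\ip{\bar\bg(\tau)}{\bw},\qquad X:=\max_{\tau\in\cG}x(\tau)_- .
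\end{align}
Since $Q_\tau(\bal)$ is jointly convex, $x$ is convex and $W(\tau)$ is a subgradient of $x$ at $\tau$. Also $x(0)\le0$. Every iteration starts with $\|\bu\|\le3$, so Lemma \ref{mass} and (\ref{cocoercive}) give
\begin{align}\label{crude}
\|\bw\|\le3\sqrt A,\qquad \|\bz-\bu^*\|\le3\sqrt A,\qquad Q_\tau(\bm0)\le\tfrac92A\kappa,\qquad\|\bar\bg(\tau)\|\le3\sqrt A\,\kappa .
\end{align}
With $\bal(\tau)$ denoting the computed solution, we collect the numerical errors of an iteration in
\begin{align}
\chi:=\sum_{\tau\in\cG}\Big(\|\bg(\tau)-\bar\bg(\tau)\|^2+Q_\tau(\bal(\tau))-\min Q_\tau\Big).
\end{align}

\begin{lemma}\label{numerical}
$\E_t\chi\le(KT)^{-2}$.
\end{lemma}
\begin{proof}
The function $Q_\tau$ is $1$-strongly convex and coordinate-wise $2$-smooth. An update of $\alpha_j$ changes it by at most $(\eta^2-(\partial_jQ_\tau)^2)/4$. For $n\ge1$, each update therefore multiplies the expected optimality gap by at most $1-1/(2n)$ and adds at most $\eta^2/4$. Since $\E_tn=S/N\le\kappa$, the final expected gap is at most $\frac92A\kappa e^{-2A\ell}+\kappa\eta^2/2\le5A\kappa\eta^2$.

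The gap is the Bregman divergence of $Q_\tau$ from its minimizer, which is at least that of $F$ between $\by(\tau)$ and $\bar\by(\tau)$. By (\ref{cocoercive}), $\|\bg(\tau)-\bar\bg(\tau)\|^2$ is at most $2d\eta^2$ plus $4\kappa$ times the gap. So $\E_t\chi\le CA\ell\kappa^2\,2^{-2A\ell}$. The claim follows for large $A$, because $A$, $\ell$, $\kappa$, $K$ and $T$ are all at most $2^{14\ell}$.
\end{proof}

The next lemma controls the entries that the server has not seen. For $\tau\in\cG$, call a tail coordinate \emph{large} if $Ng_i(\tau)^2/a_i^2>32(1+x(\tau)_+)$. Let $\phi^{\rm L}(\tau)$ be the contribution of the large coordinates to $\phi(\bg(\tau))$.

\begin{lemma}\label{block}
For every $\tau\in\cG$,
\begin{align}
\E_t\frac{\phi(\bg(\tau))}{1+x(\tau)_+}\le C(\ell+\E_tX),\qquad \E_t\phi^{\rm L}(\tau)\le C(1+\E_tX).
\end{align}
\end{lemma}
\begin{proof}
Assume $S>0$, since otherwise there is no tail, and omit $\tau$. Extend $i_1,i_2,\dots$ to an infinite sequence independent of $n$. Let $x^{(j)}$ be the value of $x$ when the first $j$ indices are used, so that $x=x^{(n)}$. Suppose index $i$ is appended. Keeping the old variables and setting the new one to $-\bar g_i/(2a_i)$ lowers $Q_\tau$ by at least $\bar g_i^2/(4a_i^2)$. Thus $x$ falls by at least $D_i:=N\bar g_i^2/(4a_i^2)$.

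The geometric law satisfies $\Pr(n>j)=(S/N)\Pr(n=j)$. For any nondecreasing function $\Psi$, telescoping gives
\begin{align}\label{telescope}
\Psi(x^{(0)})-\E_t\Psi(x)
&=\sum_{j\ge0}\Pr(n>j)\,\E_t\big[\Psi(x^{(j)})-\Psi(x^{(j+1)})\big]\notag\\
&=\frac SN\,\E_t\big[\Psi(x^{(n)})-\Psi(x^{(n+1)})\big]
\ge\E_t\sum_{i>k}\frac{a_i}{N}\big[\Psi(x)-\Psi(x-D_i)\big].
\end{align}

First take $\Psi(x)=\ln(1+x_+)-x_-$. It is concave with derivative $1/(1+x_+)$, so the right side of (\ref{telescope}) is at least $\frac14\E_t[\phi(\bar\bg)/(1+x_+)]$. By (\ref{crude}), the left side is at most $C\ell+\E_tX$. Since $\phi(\bg)\le2\phi(\bar\bg)+2\chi$, the first claim follows.

Next take $\Psi(x)=-x_-$. If $D_i\ge2x_+$, then $\Psi(x)-\Psi(x-D_i)=D_i-x_+\ge D_i/2$. Hence
\begin{align*}
\E_t\sum_{i>k:\,D_i\ge2x_+}\bar g_i^2/a_i\le8\,\E_tX .
\end{align*}
Let $i$ be large. Either $|g_i|\le2|\bar g_i|$, which implies $D_i\ge2x_+$, or $|g_i|\le2|g_i-\bar g_i|$. Therefore $\E_t\phi^{\rm L}\le32\,\E_tX+4\,\E_t\chi$.
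\end{proof}

\section{Proof of Lemma \ref{onerun}}\label{proofrun}

Sums over $t$ range over the iterations that are executed. Define
\begin{align*}
E(\tau):=\widehat W(\tau)-W(\tau),\qquad r:=\sum_{\tau\in\cG}\frac{E(\tau)^2}{1+x(\tau)_+},\qquad \xi:=\sqrt r+r .
\end{align*}
Given the block steps, the mean of $E(\tau)^2$ is at most $\phi(\bg(\tau))/K+9A\chi$, by (\ref{read}) and (\ref{crude}). Lemmas \ref{numerical} and \ref{block} then give
\begin{align}\label{rbound}
\E_tr\le C\ell^2(1+\E_tX)/K .
\end{align}
If $x(\tau)\le|E(\tau)|$, then $E(\tau)^2\le r(1+|E(\tau)|)$. Thus
\begin{align}\label{implication}
x(\tau)\le|E(\tau)|\quad\Longrightarrow\quad|E(\tau)|\le\xi .
\end{align}

\emph{Step 1: the chosen step obtains a constant part of the available descent.} We claim that
\begin{align}\label{linesearch}
x(\hat\tau)\le\xi,\qquad x(\hat\tau)\le\xi-\tfrac18\ \text{ if }\hat\tau=1,\qquad X\le10+3\xi-2x(\hat\tau).
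\end{align}
If $\hat\tau=0$, then $x(\hat\tau)\le0$. Otherwise $x(\hat\tau)\le\hat\tau W(\hat\tau)\le\hat\tau(|E(\hat\tau)|-1/8)$, so (\ref{implication}) gives $W(\hat\tau)\le\xi-1/8$. This proves the first two claims.

For the third, let $b:=x(\hat\tau)_-$, so that $b\le\xi-x(\hat\tau)$. For $\tau\le\hat\tau$, the subgradient inequality at $\hat\tau$ gives $x(\tau)\ge-b-\xi$. Now suppose $\hat\tau<1$, and let $\tau'$ be the next point of $\cG$. If $\hat\tau>0$, then $\tau'=2\hat\tau$ and $x(\tau')\ge2x(\hat\tau)-x(0)\ge-2b$. If $\hat\tau=0$, then $x(\tau')\ge x(0)+2^{-\ell}W(0)\ge-b-9$ by (\ref{crude}).

If $W(\tau')<0$, then $x(\tau')\le0$ and (\ref{implication}) applies at $\tau'$. Since $\widehat W(\tau')>-1/8$, we get $W(\tau')\ge-1/8-\xi$ in all cases. So $x(\tau)\ge-2b-10-\xi$ for all $\tau\in[\tau',1]$, and (\ref{linesearch}) follows.

\emph{Step 2: totals over the run.} An iteration changes $F(\bu)$ by at most $x(\hat\tau)/N+\chi$. Since $F(\bm0)\le1$ and $F\ge0$, we have $-\E\sum_tx(\hat\tau)\le2N$. Sum the last inequality of (\ref{linesearch}), and use $\xi\le1+2r$ and (\ref{rbound}):
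\begin{align*}
\E\sum_tX\le13T+4N+\frac{C\ell^2}{K}\Big(T+\E\sum_tX\Big).
\end{align*}
The variable $X$ is bounded, and $C\ell^2/K\le1/2$ for large $A$, so we can rearrange. Using (\ref{rbound}) again and the Cauchy--Schwarz inequality, we obtain
\begin{align}\label{totals}
\E\sum_tX\le CT,\qquad \E\sum_tr\le\frac{C\ell^2T}{K},\qquad \E\sum_t\xi\le\frac{C\ell T}{\sqrt K}=\frac{CN}{A}.
\end{align}
Let $U$ be the sum of all increases of $F(\bu)$ during the iterations. Then $U\le\sum_t(\xi/N+\chi)$, so
\begin{align}\label{uphill}
\E U\le C/A .
\end{align}

\emph{Step 3: few iterations make no cut.} By (\ref{linesearch}), the number of iterations with $\hat\tau=1$ is at most $8\sum_t(\xi-x(\hat\tau))$. Its mean is at most $CN\le CT/A$.

From now on, $\bg$, $\bar\bg$, $\bar\by$, $\bar\bal$, $x$, $W$, $\widehat W$, $E$ and $\phi^{\rm L}$ are evaluated at $\tau=1$, and $\phi:=\phi(\bg)$. Since $x\le W$, we have $1+x_+\le\lambda+|E|$. Also $|E|\le\sqrt{r(1+x_+)}\le(r+1+x_+)/2$. Hence
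\begin{align}\label{lambda}
1+x_+\le2\lambda+r,\qquad |E|/\lambda\le2\xi .
\end{align}
Given everything up to line \ref{slopes}, the variable $\nu$ has mean $\phi$. By Markov's inequality, the conditional probability that $\nu>A\ell\lambda$ is at most
\begin{align*}
\min\Big\{1,\frac{\phi}{A\ell\lambda}\Big\}\le r+\frac{3\phi}{A\ell(1+x_+)},
\end{align*}
where we used (\ref{lambda}) when $r\le1$. By Lemma \ref{block} and (\ref{totals}), the expected number of iterations without a cut is at most $CT/A$.

\emph{Step 4: the cuts have small tails.} Let $\omega:=\phi/\lambda^2$ in an iteration with a cut, and $\omega:=0$ otherwise. This value is determined before line \ref{cutread}. We show that
\begin{align}\label{omega}
\Omega:=\E\sum_t\omega\le CA\ell T,\qquad\text{and hence}\qquad N\Omega\le CT^2/A^3 .
\end{align}
Let $\phi'$ and $\nu'$ be the contributions to $\phi$ and $\nu$ of the tail coordinates that are not large. Condition on everything up to line \ref{slopes}. Then $\nu'$ has mean $\phi'$, and
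\begin{align*}
\operatorname{Var}\nu'\le\sum_{i\text{ not large}}\frac{g_i^2}{a_i}\cdot\frac{Ng_i^2}{a_i^2}\le32(1+x_+)\phi' .
\end{align*}
When $\phi'>0$ we have $(\phi'-2\nu')_+\le(\phi'-\nu')^2/\phi'$. So the conditional mean of $(\phi'-2\nu')_+$ is at most $32(1+x_+)\le32(2\lambda+r)$. Now
\begin{align*}
\phi\le2\nu+(\phi'-2\nu')_++\phi^{\rm L},
\end{align*}
and a cut requires $\nu\le A\ell\lambda$. Since $\lambda\ge1$, we get $\E_t\omega\le2A\ell+64+32\,\E_tr+\E_t\phi^{\rm L}$. Lemma \ref{block} and (\ref{totals}) give (\ref{omega}).

\emph{Step 5: the adaptive rates control the noise at the minimizer.} We show that
\begin{align}\label{noise}
\E\sum_{\rm cuts}|\ip{\bc-\bg/\lambda}{\bu^*}|\le CT/A .
\end{align}
Coordinates in $\cA$ contribute nothing. For $i\notin\cA$, write $\pi_i=\pi_i(\bz)$ and $p_i:=g_i/(\lambda\pi_i)$. Then $c_i=p_i$ with probability $\pi_i$, and $c_i=0$ otherwise. Split the coordinates outside $\cA$ into $I_1:=\{i:p_i^2\le H\}$ and $I_2:=\{i:p_i^2>H\}$.

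Fix $i$, and consider the cuts made while $i\notin\cA$. The terms $\min\{c_i^2,H\}$ sum to at most $2H$, because all but the last sum to less than $H$. Each term has conditional mean $\pi_i\min\{p_i^2,H\}$. Hence
\begin{align}\label{percoordinate}
\E\sum_{\text{cuts}:\,i\in I_1}\pi_ip_i^2\le2H,\qquad \E\sum_{\text{cuts}:\,i\in I_2}\pi_i\le2 .
\end{align}
In each cut, bound the noise from $I_1$ by its conditional standard deviation, and the noise from $I_2$ by the triangle inequality. The left side of (\ref{noise}) is then at most
\begin{align*}
\E\sum_{\rm cuts}\Big(\sum_{i\in I_1}\pi_ip_i^2(u_i^*)^2\Big)^{1/2}+2\,\E\sum_{\rm cuts}\sum_{i\in I_2}\pi_i|p_i||u_i^*| .
\end{align*}
By Cauchy--Schwarz, (\ref{percoordinate}) and $\|\bu^*\|^2\le2$, the first term is at most $\sqrt{4HT}=2T/A$. Using also (\ref{read}), the second is at most
\begin{align*}
2\Big(\E\sum_{\rm cuts}\sum_{i\in I_2}\pi_i(u_i^*)^2\Big)^{1/2}\Big(\E\sum_{\rm cuts}\sum_{i\in I_2}\pi_ip_i^2\Big)^{1/2}\le4\sqrt{N\Omega}.
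\end{align*}
Now (\ref{omega}) gives (\ref{noise}). Moreover, each coordinate added to $\cA$ has accumulated at least $H$. So the final set satisfies
\begin{align}\label{active}
\E|\cA|\le k+N\Omega/H\le CA^3\ell N .
\end{align}

\emph{Step 6: few cuts are made while the error is large.} Call an iteration \emph{early} if $F(\bu)>1/4$ at its start and at the start of all previous iterations. Stationarity in (\ref{Q}) gives $\bar\alpha_j=-\bar g_{i_j}/a_{i_j}$. Therefore $\ip{\bar\bg}{\bz-\bar\by}=(1-1/N)W+\|\bar\bal\|^2$. Convexity gives $\ip{\bar\bg}{\bar\by-\bu^*}\ge F(\bar\by)$. Adding the two relations,
\begin{align*}
\ip{\bar\bg}{\bz-\bu^*}\ge\min Q_1+(1-1/N)W=F(\bu)+x/N+(1-1/N)W .
\end{align*}
At an early cut, $F(\bu)>1/4$ and $\widehat W>-1/8$. The right side is then at least $\lambda/8-|E|-X/N$. By (\ref{crude}) and (\ref{lambda}), for every vector $\bm\zeta$,
\begin{align}\label{penalty}
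\tfrac18\psi(\bu^*+\bm\zeta)\le2\xi+\frac XN+3\sqrt{A\chi}+|\ip{\bc-\bg/\lambda}{\bz}|+|\ip{\bc-\bg/\lambda}{\bu^*}|+|\ip{\bc}{\bm\zeta}| .
\end{align}

Let $\bm\zeta$ be independent of the run, with independent centered Gaussian entries of standard deviation $s/\kappa$ in the head and $s$ in the tail. Sum (\ref{penalty}) over the early cuts and take expectations. Each of the six terms contributes at most $CT/A$:
\begin{itemize}
\item For the first three, use (\ref{totals}), $N\ge A$ and Lemma \ref{numerical}.
\item The fourth contributes at most $\sqrt{T\Omega/K}$ by (\ref{read}), and (\ref{omega}) applies.
\item The fifth is (\ref{noise}).
\item In the sixth, the tail contributes at most $s\sqrt{TN\Omega}=\sqrt{AN\Omega}\le CT/A$. The head contributes at most $CTs\sqrt A$ by (\ref{crude}) and Lemma \ref{numerical}, and $s\le A^{-2}$.
\end{itemize}
The law $\gamma^*$ of $\bu^*+\bm\zeta$ has relative entropy
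\begin{align*}
\operatorname{KL}(\gamma^*\|\gamma)\le\frac{\|\bu^*\|^2}{2s^2}+k\ln\kappa\le\frac{2T}{A}.
\end{align*}
Let $J$ be the number of early cuts, and let $\Phi$ be the sum of their functions $\psi$. These are the first $J$ cuts of the run. Lemma \ref{mass} and Jensen's inequality give, for every realization,
\begin{align*}
\frac J6\le-\ln\int e^{-\Phi}\,d\gamma\le\operatorname{KL}(\gamma^*\|\gamma)+\int\Phi\,d\gamma^* .
\end{align*}
Hence $\E J\le CT/A$.

\emph{Step 7: success probability and cost.} By Steps 3 and 6, the expected number of early iterations is at most $CT/A$. By Markov's inequality and (\ref{uphill}), with probability at least $1-C/A$ there are fewer than $T$ early iterations and $U\le1/4$. On this event $F(\bu)\le5/4$ throughout, so $\|\bu\|\le\sqrt2+\sqrt{5/2}<3$ and all $T$ iterations are executed. Some iterate has $F(\bu)\le1/4$, so the last one has $F(\bu)\le1/4+U\le1/2$. Fix $A$ so large that $C/A\le1/10$ and all earlier requirements hold.

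From here on, $O(\cdot)$ may depend on the constant $A$. The block steps of an iteration use $O(\ell^2S/N)$ entries and rounds in expectation. There are also $O(\ell)$ sparse reads. Each takes one round and, conditionally on $\cA$, at most $|\cA|+S/N+9AKN$ entries in expectation. Multiplying by $T=O(\ell N)$ and using (\ref{active}) gives the stated costs. \hfill$\square$

\section{Proof of Theorem \ref{main}}\label{proofmain}

Suppose a phase starts with $F(\bm0)\le1$. By Lemma \ref{onerun} and Markov's inequality, each run stays within both budgets and returns a point with $F\le1/2$ with probability at least $7/10$. All $\ell$ runs fail with probability at most $2^{-\ell}\le\delta/P$.

All outputs, and hence all merged points, have norm at most $3$. Parametrize a segment between two such points by $[0,1]$. On it $F$ is convex and $30\kappa$-Lipschitz, and its slope is reported with error at most $6\sqrt d\,\eta$. The interval kept by a bisection step contains the point just tested. So each step raises the minimum over the kept interval by at most $6\sqrt d\,\eta$. The final interval has length $\eta$. Any point in it is therefore worse than the better endpoint of the segment by at most $6A\ell\sqrt d\,\eta+30\kappa\eta$, which is at most $1/(4\ell)$ for large $A$. If some run succeeds, the phase ends with $F\le3/4$.

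A union bound over the phases gives error at most $(3/4)^P\Delta_0\le\epsilon$ with probability at least $1-\delta$. The runs of a phase use $O(\ell^7\cC)$ entries and $O(\ell^4(k+S))$ rounds. The merges and the initial request use $O(\ell^2d)$ entries and $O(\ell^2)$ rounds, and $d\le\cC$.

To count bits, assume that all phases succeed. A block update raises $Q_\tau$ by at most $\eta^2/4$, and the budget allows $2^{O(\ell)}$ updates. By (\ref{crude}) and strong convexity, every queried point has norm $2^{O(\ell)}$ in the coordinates of its phase. Every coordinate is sent at the start of every phase. Two consecutive transmissions of a coordinate thus occur at points within distance $2^{O(\ell)}\sqrt{\Delta/\mu}$ in the original coordinates. The grid spacing is $\eta\sqrt{\mu\Delta}/M$, so the transmitted integer has absolute value at most $2^{O(\ell)}M\bar L/\mu+2$. A self-delimiting binary code represents it in $O(\ell+\log(M\bar L/\mu))$ bits. No indices are sent, because the server chooses them. \hfill$\square$

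\section{Proof of Theorem \ref{convexthm}}\label{proofconvex}

Let $\mu=\epsilon/R^2$ and $\tilde f(\bth)=f(\bth)+\frac\mu2\|\bth-\bth^0\|^2$. The server computes the derivatives of the added term itself. The function $\tilde f$ is $\mu$-strongly convex with coordinate-wise constants $L^i+\mu$, so $a_i\le1+R\sqrt{L^i/\epsilon}$. Its initial error is at most $f(\bth^0)-f^*\le\Delta_0:=\epsilon+\frac{R^2}{2}\sum_iL^i$. Apply Theorem \ref{main} with target $\epsilon/2$. The output satisfies $f(\bth)\le\tilde f(\bth)\le\min\tilde f+\epsilon/2\le f^*+\epsilon$. \hfill$\square$

\section{Proof of Theorem \ref{lower}}\label{prooflower}

We use \cite[Corollary 2.4]{dorn}, which states the following. Let $n\ge1$, $0<\mu\le L$ and $0<\epsilon_0\le LR^2/32$. Consider the $L$-smooth, $\mu$-strongly convex quadratics on $\mathbb{R}^n$ whose minimizer has norm at most $R$. Suppose a randomized algorithm with a fixed budget of exact function values reaches error $\epsilon_0$ on each of them with probability at least $2/3$. Then its budget is at least
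\begin{align*}
\frac{n}{4096}\min\Big\{n,\sqrt{L/\mu},\sqrt{LR^2/\epsilon_0}\Big\}.
\end{align*}

Fix $n\le d$, and take $L=L^n$, $R^2=2\Delta_0/L^1$ and $\epsilon_0=\mu R^2/32\ge\epsilon$. For a quadratic $\varphi$ in this class, set
\begin{align*}
f(\bth)=\varphi(\theta_1,\dots,\theta_n)+\frac\mu2\sum_{i>n}\theta_i^2 .
\end{align*}
This function satisfies Assumptions \ref{smooth} and \ref{strong}, and $f(\bm0)-f^*\le L^nR^2/2\le\Delta_0$. Central differences are exact for quadratics, so each query to $f$ can be answered with at most two values of $\varphi$. The first $n$ coordinates of an $\epsilon$-minimizer of $f$ form an $\epsilon$-minimizer of $\varphi$. Hence $2q\ge n\min\{n,a_n\}/4096$, that is, $\min\{n,a_n\}\le8192\,q/n$. Summing over $n$ gives $\cC\le8192\,q\,(1+\ln d)$. \hfill$\square$

\end{document}
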